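\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Undetectable adversarial perturbations for any classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data come from a smooth generative model with a Gaussian prior, Fawzi, Fawzi and Fawzi showed that the prediction of any classifier can be changed by a small perturbation that stays in the \emph{support} of the data distribution. We ask what it costs to require that the perturbed data have exactly the \emph{distribution} of the clean data, so that no test can detect the attack. For $K$ equiprobable classes, we prove that their isoperimetric bound then holds with no loss at all if $K=2$ or $K\ge 9$, and that it fails if $K=3$. For many classes, undetectable attacks reach the best failure exponent that any attack can guarantee. One such attack fools every classifier that mostly agrees with a given one, even if that classifier is randomized or may abstain. The attack can also be made exactly undetectable when the generator only approximates the data.
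\end{abstract}

\section{Introduction}

Small perturbations can change the predictions of accurate classifiers \cite{szegedy}. Many defenses try to recognize perturbed inputs, or to map them back to the data distribution \cite{grosse,carlini,defensegan}. They rest on the hope that an attack leaves a statistical trace.

Fawzi, Fawzi and Fawzi \cite{fff} proved that, on data from a smooth generator, every classifier is vulnerable to \emph{in-distribution} perturbations. This term means that each perturbed image lies in the range of the generator. The perturbed images can still be very atypical: minimal perturbations move them all to the decision boundary, where they are easy to reject. In this paper, we ask whether the vulnerability survives when ``in-distribution'' is taken literally, that is, when the attack must preserve the law of the data. Our contributions are the following.
\begin{itemize}
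\item We show that the bound of \cite{fff} for $K$ equiprobable classes is achieved by a distribution-preserving attack of the same size, for $K=2$ and for every $K\ge9$. We give a counterexample for $K=3$, and a weaker bound that covers every classifier with no class of probability above $1/2$.
\item For many classes, we prove the existence of distribution-preserving attacks of latent size $\eta$ that fail with probability at most $\exp(-(2+o(1))\eta\sqrt{\log K})$. This exponent is optimal even among unrestricted attacks.
\item We show that all predictions can be changed at once, with mean latent displacement $O(1/\sqrt{\log K})$. In this setting undetectability has a price, which is exactly a factor $2$ for the hardest binary classifier.
\item We reverse the quantifiers in the transferability theorem of \cite{fff}: the perturbation is chosen first, and then works against all accurate classifiers.
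\end{itemize}
In this model, a detector therefore cannot improve on the robustness limit of \cite{fff} for two or for at least nine balanced classes, apart from a term proportional to its false alarm rate. This holds even if it knows the attack.

\section{Related work}

Concentration of measure has been used to bound robustness in \cite{gilmer,fff,mahloujifar,shafahi,dohmatob}, and an algorithmic version for Gaussian data is given in \cite{beigi}. These attacks are not required to preserve the data distribution. The Gaussian multi-bubble theorem \cite{milman} identifies the partitions of least perimeter, which govern unrestricted perturbations of infinitesimal size. Tram\`er \cite{tramer} turns a detector that is robust at radius $\eta$ into a classifier that is robust at radius $\eta/2$. Combined with \cite{fff}, this limits each given detector, but at twice the radius and with perturbations tailored to that detector. Perturbations that transfer without knowledge of the target are known for restricted families, such as linear classifiers \cite{space,charles}.

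Equality in law is the standard notion of perfect security in steganography \cite{cachin}, and it has been used for attacks on sequential decision makers \cite{illusory}. Smirnov \cite{smirnov} evades detection with reversible Markov chains that preserve the Gaussian measure. In his problem the magnitude of the perturbation is prescribed, and there is no label to change.

Our starting point is the duality between matchings of differently labeled points and separated sets. It was used to characterize optimal adversarial risk in \cite{bhagoji,pydi}, and for several classes in \cite{trillos,dai}. The case of two balanced classes in Theorem~\ref{thm:main} is a short consequence of this duality and Gaussian isoperimetry; the difficulty lies in the multi-class case. Talagrand's inequality \cite{talagrand} transports one half of Gaussian space to the other at constant mean cost, and \cite{boczkowski} proves an analogue on the hypercube. Merging classes into two groups and applying such results gives bounds that do not improve with $K$. For Lebesgue measure, the sets that are hardest to transport into their complement are determined in \cite{burchard,candau}.

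\section{Definitions and notations}

Let $\nu=\mathcal N(0,I_d)$, and let $|\cdot|$ be the Euclidean norm on the latent space $\RR^d$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $[K]=\{1,\dots,K\}$. A generator $g$ maps $\RR^d$ to a finite-dimensional normed space $(\cX,\|\cdot\|)$. Except in Section~\ref{sec:approx}, the data distribution is $\mu=g_*\nu$. A classifier is a map $f:\cX\to[K]$, and all maps are Borel.

\begin{assumption}\label{as}
There is a nondecreasing function $\omega$ with $\|g(z)-g(z')\|\le\omega(|z-z'|)$ for all $z,z'$. There is a number $p\le 1/2$ with $\mu(f=i)\le p$ for all $i$.
\end{assumption}
We make this assumption throughout, and put $\bar p=\min(2p,1/2)$. An \emph{attack} is a possibly randomized map that turns $X\sim\mu$ into a point $X'\in\cX$.
\begin{itemize}
\item \textbf{Size and failure.} The attack has size $\beta$ if $\|X'-X\|\le\beta$ almost surely. It fails if $f(X')=f(X)$.
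\item \textbf{Undetectability.} The attack is undetectable if $X'\sim\mu$.
\end{itemize}
Applied independently to each point of an i.i.d.\ sample, an undetectable attack returns an i.i.d.\ sample from $\mu$. The power of every test then equals its false alarm rate, whatever the sample size. For all the attacks that we construct, the pair $(X,X')$ is moreover exchangeable.

The in-distribution robustness of \cite{fff} is $r_{\rm in}(x)=\inf\{\|g(z)-x\|:f(g(z))\ne f(x)\}$. For $\eta>0$ and $0<q<1$, define
\[
\eps_\eta(q)=\frac{\Phi(\Phi^{-1}(q)-\eta)}{q},\qquad
\ell(q)=\int_0^\infty\eps_\eta(q)\,d\eta=\frac{\varphi(\Phi^{-1}(q))}{q}+\Phi^{-1}(q).
\]
For $K$ equiprobable classes, Theorems 1 and 4 of \cite{fff} and their proofs give
\begin{equation}\label{eq:fff}
\PP\big(r_{\rm in}(X)\le\omega(\eta)\big)\ge1-\eps_\eta(1/K),
\qquad \E\, r_{\rm in}(X)\le\omega(\ell(1/K)),
\end{equation}
where the second inequality requires $\omega$ to be concave.

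\section{Analysis of undetectable perturbations}

\subsection{Upper bounds on the failure probability}

We begin with a fixed perturbation budget. All proofs are in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
For every classifier $f$ and every $\eta>0$, there is an undetectable attack of size $\omega(\eta)$ such that
\[
\PP\big(f(X')=f(X)\big)\le
\begin{cases}
\eps_\eta(p)&\text{if }p\le1/9,\\
\eps_\eta(\bar p)&\text{if }p\le1/2.
\end{cases}
\]
In particular, for $K$ equiprobable classes with $K=2$ or $K\ge9$,
\begin{equation}\label{eq:main}
\PP\big(f(X')\ne f(X)\big)\ge1-\eps_\eta(1/K).
\end{equation}
\end{theorem}

\textbf{Remark 1. Interpretation.} The first bound in \eqref{eq:fff} counts the points that have a nearby point of another class. Many of them may rely on the same small set of targets. Inequality \eqref{eq:main} says that just as many points can be \emph{paired off}, with no target used twice. This cannot be deduced from the law of $r_{\rm in}$. For example, when $g$ is the identity, changing $f$ on a dense null set can make $r_{\rm in}$ vanish everywhere, but has no effect on undetectable attacks.

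\textbf{Remark 2. Tightness.} For $p=1/2$, the bound $\eps_\eta(1/2)=2\Phi(-\eta)$ is optimal even among unrestricted attacks (Example~\ref{ex:half}). For $K=3$, inequality \eqref{eq:main} is false (Example~\ref{ex:three}). We do not know whether it holds for $4\le K\le8$, where we obtain only $\eps_\eta(2/K)$ in place of $\eps_\eta(1/K)$.

\textbf{Remark 3. Idea of the proof.} By duality, an obstruction to the pairing is a family of $K$ separated sets with few neighbors of other labels. Applying isoperimetry to each set counts their shared neighbors several times. We instead work in the Voronoi cell of each set, and apply isoperimetry to a distance function that is made steeper on the shared region. Lemma~\ref{lem:cell} shows that sharing then costs strictly less than the mass that is shared. For $p\le1/9$, this saving compensates for the cells that are larger than their class.

\textbf{Remark 4. Deterministic attacks.} If $\mu$ has no atoms, the attack can be taken to be $X'=T(X)$ for a $\mu$-preserving involution $T$, with an arbitrarily small increase in size (Appendix~\ref{sec:invol}).

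\medskip
\textbf{Many classes.} For large $K$, undetectable attacks do better than \eqref{eq:fff}, and nearly as well as any attack can.

\begin{theorem}\label{thm:many}
Suppose that $p\le1/8$, $\eta>0$ and $t:=\eta\,(|\Phi^{-1}(4p)|-2\eta)\ge3$. There is an undetectable attack of size $\omega(\eta)$ with
\[
\PP\big(f(X')=f(X)\big)\le8(t+1)\,e^{-\sqrt2\,t}.
\]
Conversely, let $g$ be the identity on Euclidean $\RR^K$ and let $f(z)=\arg\max_iz_i$. Then every attack of size $\eta$, detectable or not, fails with probability at least $\exp(-2\eta\sqrt{\log K}-\eta^2)$.
\end{theorem}

The hypothesis $t\ge 3$ requires very many classes, so the interest of this result is asymptotic. Take $p=1/K$, and recall that $|\Phi^{-1}(4/K)|=\sqrt{2\log K}-o(1)$. For $(\log K)^{-1/2}\ll\eta\ll(\log K)^{1/2}$, both bounds are $\exp(-(2+o(1))\eta\sqrt{\log K})$, whereas $\eps_\eta(1/K)$ has $\sqrt2$ in place of $2$. For fixed $\eta$, the two bounds are within a factor $O_\eta(\sqrt{\log K})$ of each other.

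\medskip
\textbf{Changing every prediction.} We now drop the fixed budget and ask for an attack that never fails.

\begin{theorem}\label{thm:mean}
If $\omega$ is concave, there is an undetectable attack with $f(X')\ne f(X)$ almost surely and
\[
\E\|X'-X\|\le\omega\big(2\ell(\bar p)\big).
\]
Conversely, if $g$ is the identity on Euclidean $\RR^d$, every undetectable attack that almost surely succeeds has $\E|X'-X|\ge2\,\E\,r_{\rm in}(X)$.
\end{theorem}

For a half-space through the origin, both bounds equal $2\sqrt{2/\pi}$, which is twice the bound in \eqref{eq:fff}. For $K$ equiprobable classes, $2\ell(\bar p)\le(1+o(1))\sqrt{2/\log K}$. The condition $p\le1/2$ is necessary, since each class must fit into its complement.

\subsection{Transferability to all classifiers}

Theorem 3 of \cite{fff} takes two classifiers $f,h$ that disagree with probability at most $\delta$. It finds a perturbation of size $\omega(\eta)$ that fools both, with probability at least $1-\sqrt{\pi/2}\,e^{-\eta^2/2}-2\delta$. That perturbation depends on $h$. Preserving the distribution removes the dependence. Below, $\bot$ denotes abstention.

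\begin{theorem}\label{thm:transfer}
Fix an attack on $f$ given by Theorem~\ref{thm:main}, \ref{thm:many} or \ref{thm:mean}, and let $\eps$ be its failure probability. For every, possibly randomized, $h:\cX\to[K]\cup\{\bot\}$ with $\PP(h(X)\ne f(X))\le\delta$,
\[
\PP\big(h(X)\ne\bot,\ h(X')\ne\bot,\ h(X')\ne h(X)\big)\ge1-\eps-2\delta .
\]
\end{theorem}

Theorem~\ref{thm:main} gives $\eps\le2\Phi(-\eta)\le e^{-\eta^2/2}$. The resulting bound is therefore stronger than that of \cite{fff}, and it improves with the number of classes. The attacker needs only the surrogate $f$. The defender may choose $h$ after seeing the attack, and may include any detection or purification step in it.

\subsection{Approximate generative model}\label{sec:approx}

An attack that preserves $g_*\nu$ need not preserve a nearby distribution $\mu$. Nevertheless, the error of the generator can be charged entirely to the size and the success rate of the attack. Here the class probabilities in Assumption~\ref{as} are taken under $\mu$.

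\begin{theorem}\label{thm:approx}
Suppose that the $1$-Wasserstein distance between $\mu$ and $g_*\nu$ is at most $\delta$, and let $\gamma>0$. The attacks of Theorems~\ref{thm:main} and~\ref{thm:many} exist with size $\omega(\eta)+\gamma$ and with $2\delta/\gamma$ added to the bound on the failure probability. The attack of Theorem~\ref{thm:mean} exists with $\E\|X'-X\|\le\omega(2\ell(\bar p))+2\delta$. In all cases, $X'$ has law exactly $\mu$.
\end{theorem}

\section{Numerical evaluation}

Table~\ref{tab} evaluates our formulas in the latent space; no models were trained. For $K=10$ and $d=100$, the budget for $25\%$ success is about $0.016\,\E|Z|$, where $Z\sim\nu$. This is the latent-space baseline reported for SVHN and CIFAR-10 in \cite{fff}. It thus remains valid for undetectable attacks.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Number of equiprobable classes&2&10&100&1000\\
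\midrule
Budget $\eta$ for $25\%$ success (Theorem~\ref{thm:main})&0.32&0.16&0.11&0.08\\
Budget $\eta$ for $90\%$ success (Theorem~\ref{thm:main})&1.64&1.04&0.76&0.63\\
Mean displacement for $100\%$ success (Theorem~\ref{thm:mean})&1.60&1.12&0.73&0.58\\
\bottomrule
\end{tabular}
\caption{\label{tab}Latent displacements that suffice for an undetectable attack on any classifier, rounded to two decimals. They do not depend on $d$, while a typical latent vector has norm about $\sqrt d$.}
\end{table}

\section{Discussion}

We have shown that the vulnerability found in \cite{fff} does not rely on atypical inputs. It can be exploited by merely rearranging the data distribution, and for two or at least nine balanced classes the guarantee is unchanged.

As in \cite{fff}, success means that the prediction changes. Since $X'\sim\mu$, an accurate classifier remains accurate on $X'$, so the true label usually changes too. The attack replaces an input by a nearby and typical input of another class. If one believes that natural images admit no such replacement, our results are a constraint on the generators that can model them.

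Our proofs use duality and do not give efficient attacks. Two other questions remain open: whether \eqref{eq:main} holds for $4\le K\le8$, and what the best constant in Theorem~\ref{thm:mean} is for large $K$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Useful results}

We write $A^r=\{z:\dist(z,A)\le r\}$, with $\dist(z,\emptyset)=\infty$. We also write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$.

\textbf{Gaussian isoperimetry} \cite{borell,sudakov}. For every Borel set $A$ and $r\ge0$,
\begin{equation}\label{eq:iso}
\nu(A^r)\ge\Phi\big(\Phi^{-1}(\nu(A))+r\big).
\end{equation}
In its infinitesimal form, the inequality says that the Gaussian perimeter of $A$ is at least $J(\nu(A))$, where $J=\varphi\circ\Phi^{-1}$. Note that $J'=-\Phi^{-1}$. By the coarea formula, for Lipschitz $\psi$ and $r_1<r_2$,
\begin{equation}\label{eq:coarea}
\int_{r_1}^{r_2}J\big(\nu(\psi\le r)\big)\,dr\le\int_{\{r_1<\psi\le r_2\}}|\nabla\psi|\,d\nu .
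\end{equation}

\textbf{The function $\lambda=(\log\Phi)'=\varphi/\Phi$.} A standard normal variable conditioned to be at most $y$ has mean $-\lambda(y)$ and variance $1-\lambda(y)(\lambda(y)+y)=1+\lambda'(y)$. Hence
\begin{equation}\label{eq:lambda}
\lambda(y)\ge-y,\qquad -1\le\lambda'(y)\le0,\qquad
\eps_\eta(\Phi(b))=\exp\Big(-\int_{b-\eta}^b\lambda\Big).
\end{equation}
In particular, $\eps_\eta$ and $\ell$ are nondecreasing.

\textbf{Duality.} Let $P$ be a finite Borel measure on $\Omega=\RR^d\times[K]$. We use the following two results, in which $\pi$ ranges over the measures on $\Omega^2$ with both marginals equal to $P$.
\begin{itemize}
\item (Kantorovich; \cite[Theorem 1.3]{villani}.) If $c:\Omega^2\to[0,\infty]$ is lower semicontinuous, then $\min_\pi\int c\,d\pi=\sup\int(u_1+u_2)\,dP$. The supremum is over bounded continuous $u_1,u_2$ with $u_1(e)+u_2(e')\le c(e,e')$.
\item (Strassen \cite{strassen}; \cite[Theorem 1.27]{villani}.) If $G\subset\Omega^2$ is closed, then $\max_\pi\pi(G)=P(\Omega)-\sup_S\,[P(S)-P(N(S))]$. The supremum is over closed $S$, and $N(S)=\{e':(e,e')\in G\text{ for some }e\in S\}$.
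\end{itemize}

Given $\eta>0$, call $(z,i)$ and $(z',j)$ \emph{adjacent} if $i\ne j$ and $|z-z'|\le\eta$, and let $G$ be the set of adjacent pairs. A family $I=(I_1,\dots,I_K)$ of compact, possibly empty, sets is \emph{$\eta$-separated} if points of different sets are at distance greater than $\eta$. We identify it with $\bigcup_iI_i\times\{i\}$, and define
\[
D_\eta(P)=\sup\{P(I)-P(N(I)):I\text{ is $\eta$-separated}\}.
\]

\begin{lemma}\label{lem:dual}
There is a symmetric measure on $G$ whose marginals are at most $P$ and whose mass is at least $P(\Omega)-D_\eta(P)$.
\end{lemma}
\begin{proof}
Let $S$ be closed. Then $N(S)$ is $\sigma$-compact, hence Borel. Every compact $I\subset S\setminus N(S)$ is $\eta$-separated and satisfies $N(I)\subset N(S)\setminus S$. By inner regularity,
\[
P(S)-P(N(S))=P(S\setminus N(S))-P(N(S)\setminus S)\le D_\eta(P).
\]
Now take the optimal $\pi$ in Strassen's theorem, symmetrize it, and restrict it to $G$.
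\end{proof}

From now on, $P$ is the law of any pair $(Z,Y)$ such that
\begin{equation}\label{eq:P}
Z\sim\nu,\qquad\PP(Y=i)\le p\quad\text{for all }i.
\end{equation}
We do not assume that $Y$ is a function of $Z$. Put the mass left unmatched in Lemma~\ref{lem:dual} on the diagonal. This gives an exchangeable pair $((Z,Y),(Z',Y'))$ with marginals $P$ and
\begin{equation}\label{eq:pair}
|Z-Z'|\le\eta\ \text{ almost surely},\qquad\PP(Y=Y')\le D_\eta(P).
\end{equation}
If $Y=f(g(Z))$, then $X=g(Z)$ and $X'=g(Z')$ define an undetectable attack of size $\omega(\eta)$. The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:many} thus reduce to bounds on $D_\eta(P)$.

\subsection{Proof of Theorem \ref{thm:main}}

Fix an $\eta$-separated family $I$, and abbreviate $\eps=\eps_\eta$.

\textbf{Step 1: decomposition into cells.} Let $d_i=\dist(\cdot,I_i)$, and define
\[
M=\{z:d_i(z)\le\eta\text{ for at least two }i\},\qquad
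V_i=\{z:d_i(z)\le\eta,\ d_i(z)<d_j(z)\text{ for all }j\ne i\},
\]
and $S_i=V_i\setminus M$. The cells $V_i$ are disjoint, and $I_i\subset S_i\subset V_i$. Let $\alpha_i\le s_i\le v_i$ be the $\nu$-measures of these three sets. The set $N(I)$ contains $M\times[K]$ and each $S_i\times([K]\setminus\{i\})$. Therefore
\begin{align}
P(I)-P(N(I))&\le\sum_i\Big[\PP(Z\in I_i,Y=i)-(v_i-s_i)-\PP(Z\in S_i,Y\ne i)\Big]\notag\\
&\le\sum_iD_i,\qquad\text{where }D_i:=\alpha_i\wedge p+s_i\wedge p-v_i.\label{eq:cells}
\end{align}
Note that $D_i\le2p-v_i$, and that $D_i=0$ if $v_i=0$.

\textbf{Step 2: an isoperimetric inequality for one cell.} We fix $i$ and drop it from the notation for $V_i,S_i,\alpha_i,s_i,v_i$.

\begin{lemma}\label{lem:cell}
Suppose that $0<v<1/2$. Let $k=-\Phi^{-1}(v)$ and $\theta(v)=e^{-k\eta/2}$. Then
\[
\alpha\le v\,\eps(v)+\theta(v)\,(v-s).
\]
\end{lemma}
\begin{proof}
Write $\theta=\theta(v)$. The functions $u=d_i$ and $w=(\eta-\min_{j\ne i}d_j)_+$ are $1$-Lipschitz, and $w\le u$ because $I$ is $\eta$-separated. Define
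\[
W=e^{-ku}+\theta e^{-kw}-\theta .
\]
Then $W\le1$, with equality on $I_i$.

We claim that $W\le\theta^2$ outside $V$. At such a point, either $u>\eta$ or $u\ge\min_{j\ne i}d_j$, so $u+w\ge\eta$. If $w\ge\eta/2$, then also $u\ge\eta/2$, and $W\le\theta+\theta^2-\theta=\theta^2$. If $w\le\eta/2$, then $W\le\theta^2e^{kw}+\theta e^{-kw}-\theta$. This expression is convex in $w$, and equals $\theta^2$ at $w=0$ and at $w=\eta/2$. The claim follows.

Let $\psi=-k^{-1}\log\max(W,\theta^2)$. This is a Lipschitz function with values in $[0,\eta]$. It vanishes on $I_i$, and $\{\psi<\eta\}\subset V$. Almost everywhere, $|\nabla W|\le k(W+\theta)$. Near each point of $S$ we have $w=0$, so $|\nabla W|\le kW$ almost everywhere on $S$. Consequently,
\[
|\nabla\psi|\le1+\theta e^{k\psi}\mathbf 1_M\qquad\text{almost everywhere on }\{\psi<\eta\}.
\]
For $0\le r<\eta$, put $m(r)=\nu(\psi\le r)\le v$ and $n(r)=\nu(M\cap\{\psi\le r\})\le v-s$. By \eqref{eq:coarea}, we have the following inequality between measures on $(0,\eta)$:
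\begin{equation}\label{eq:ode}
J(m(r))\,dr\le dm(r)+\theta e^{kr}\,dn(r).
\end{equation}
Let $m_0(r)=\Phi(-k-\eta+r)$. It satisfies $m_0'=J(m_0)$, $m_0(0)=v\eps(v)$ and $m_0(\eta)=v$. Put $\Delta=m-m_0$. Since $\alpha\le m(0)$, it suffices to show that $\Delta(0)\le\theta(v-s)$. We may assume that $\Delta(0)>0$.

Let $r_*=\inf\{r<\eta:\Delta(r)\le0\}$, with $r_*=\eta$ if there is no such $r$. The function $\Delta$ is right-continuous, its jumps are upward, and $\Delta(\eta-)\le0$. Hence $r_*>0$ and $\Delta(r_*-)\le0$. On $(0,r_*)$ we have $m_0<m\le v$. Since $J'\ge k$ on $(0,v]$, this gives $J(m)-J(m_0)\ge k\Delta$. By \eqref{eq:ode}, on $(0,r_*)$,
\[
d(e^{-kr}\Delta)=e^{-kr}\big(dm-J(m_0)\,dr-k\Delta\,dr\big)\ge-\theta\,dn .
\]
Integrating gives $\Delta(0)\le e^{-kr_*}\Delta(r_*-)+\theta(v-s)\le\theta(v-s)$.
\end{proof}

The quantity $v-s\wedge p$ is at least $v-s$ and at least $(v-p)_+$. Since $D_i\le\alpha-(v-s\wedge p)$, Lemma~\ref{lem:cell} yields
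\begin{equation}\label{eq:cell}
D_i\le v\,\eps(v)-(1-\theta(v))\,(v-p)_+\qquad\text{if }0<v=v_i<1/2 .
\end{equation}

\textbf{Step 3: the bound $\eps(\bar p)$.} Suppose first that $p\le1/4$, or that $v_i<1/2$ for all $i$. Then for each $i$, either $v_i\ge2p$ and $D_i\le0$, or $v_i<\bar p$ and $D_i\le v_i\eps(\bar p)$ by \eqref{eq:cell}. Since $\sum_i v_i\le1$, the bound follows from \eqref{eq:cells}.

In the remaining case, $\bar p=1/2$ and, say, $v_1\ge1/2$. Let $A=I_1$ and $B=\bigcup_{j\ne1}I_j$. Then $\nu(A^\eta)\ge1/2\ge\nu(B)$. The set $N(I)$ contains $A^\eta\times([K]\setminus\{1\})$ and $(A^\eta\cap B^\eta)\times[K]$, so
\[
P(N(I))\ge\max\big\{\nu(A^\eta)-\tfrac12,\ \nu(A^\eta)+\nu(B^\eta)-1\big\}
=\big(\nu(A^\eta)-\tfrac12\big)_++\big(\nu(B^\eta)-\tfrac12\big)_+ .
\]
Also, $P(I)\le\nu(A)\wedge\frac12+\nu(B)\wedge\frac12$. For every $b\le0$, we have
\[
\Phi(b)-\big(\Phi(b+\eta)-\tfrac12\big)_+\le\Phi(-\eta).
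\]
This is clear for $b\le-\eta$, and for $-\eta\le b\le0$ it follows from $\Phi(b+\eta)-\Phi(b)\ge\Phi(\eta)-\frac12$. Apply it with $\Phi(b)=\nu(A)\wedge\frac12$ and with $\Phi(b)=\nu(B)$, and use \eqref{eq:iso}. We obtain $P(I)-P(N(I))\le2\Phi(-\eta)=\eps(1/2)$.

\textbf{Step 4: the bound $\eps(p)$ for $p\le1/9$.} Let $a=\Phi^{-1}(p)$. We first prove that
\begin{equation}\label{eq:claim}
v\,\eps(v)-(1-\theta(v))(v-p)\le v\,\eps(p)\qquad\text{if }p<v\le(2p)\wedge\Phi(a+\eta/2).
\end{equation}
Put $c=-k=\Phi^{-1}(v)$ and $\tau=c-a\le\eta/2$, and let
\[
L=\log\frac vp=\int_{c-\tau}^c\lambda,\qquad\Lambda=-\log\eps(v)=\int_{c-\eta}^c\lambda .
\]
After division by $v$, inequality \eqref{eq:claim} reads $\eps(v)-\eps(p)\le(1-e^{-k\eta/2})(1-e^{-L})$.

By \eqref{eq:lambda}, $\log(\eps(v)/\eps(p))=\int_a^c(\lambda(y-\eta)-\lambda(y))\,dy\le\eta\tau$. The left side therefore satisfies
\[
\eps(v)-\eps(p)\le\eps(v)(1-e^{-\eta\tau})\le\eta\tau e^{-\Lambda}.
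\]
Since $\lambda$ is positive and nonincreasing, and $\lambda(c)\ge k$, we have $L\ge\tau\lambda(c)$, $\Lambda\ge k\eta$ and $\Lambda\ge2L$. The last two inequalities give $k\eta/4+L/2\le\Lambda-L$. Using $1-e^{-x}\ge xe^{-x/2}$, the right side satisfies
\[
(1-e^{-k\eta/2})(1-e^{-L})\ge\frac{k\eta}2\,\tau\lambda(c)\,e^{L-\Lambda}
=\eta\tau e^{-\Lambda}\,\frac{k\varphi(k)}{2p}.
\]
It remains to check that $k\varphi(k)\ge2p$ for $|\Phi^{-1}(2p)|\le k\le|\Phi^{-1}(p)|$. As $k\varphi(k)$ is log-concave, it is enough to check the endpoints. The ratio $k\varphi(k)/\Phi(-k)=k\lambda(-k)$ increases with $k>0$.
\begin{itemize}
\item If $\Phi(-k)=2p\le2/9$, then $k>0.76$, and the ratio exceeds $0.76\,\lambda(-0.76)>1.01$.
\item If $\Phi(-k)=p\le1/9$, then $k>1.22$, and the ratio exceeds $1.22\,\lambda(-1.22)>2.07$.
\end{itemize}
Here we used $\Phi(-0.76)=0.2236\ldots$, $\varphi(0.76)=0.2988\ldots$, $\Phi(-1.22)=0.1112\ldots$ and $\varphi(1.22)=0.1895\ldots$. This proves \eqref{eq:claim}.

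We now show that $D_i\le v_i\eps(p)$ for every $i$, which completes the proof by \eqref{eq:cells}. If $v_i\le p$, this follows from \eqref{eq:cell}. If $v_i\ge2p$, then $D_i\le0$. So assume that $p<v_i<2p$, and let $v_*=\Phi(a+\eta/2)$. If $v_i\le v_*$, combine \eqref{eq:cell} and \eqref{eq:claim}.

If $v_i>v_*$, then \eqref{eq:claim} applies to $v_*$. For $y\le a+\eta/2$, we have $\varphi(y-\eta/2)\le e^{y\eta/2}\varphi(y)\le\theta(v_*)\varphi(y)$. Integrating over $[a,a+\eta/2]$ gives $p-v_*\eps(v_*)\le\theta(v_*)(v_*-p)$. Hence
\[
D_i\le2p-v_*\le v_*\eps(v_*)-(1-\theta(v_*))(v_*-p)\le v_*\eps(p)\le v_i\eps(p).
\]
This covers all cases. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Let $\Ent$ denote relative entropy with respect to $\nu$. We use its displacement convexity, due to McCann \cite{mccann} for $j=2$; see \cite[Sections 9.3--9.4]{ags} for general $j$. The statement is as follows. Let $1<j<\infty$, and let $(U_0,U_1)$ minimize $\E|U_0-U_1|^j$ among the couplings of two compactly supported laws $\nu_0,\nu_1$ of finite entropy. Then the law of $(U_0+U_1)/2$ has entropy at most $(\Ent\nu_0+\Ent\nu_1)/2$.

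\begin{lemma}\label{lem:mid}
Let $A,B\subset\RR^d$ be compact. Suppose that $\{(z,z')\in A\times B:|z-z'|\le2r\}$ carries a measure of mass $m$ whose marginals are both at most $\nu$. Then $\nu(A^r\cap B^r)\ge m$.
\end{lemma}
\begin{proof}
Assume that $m>0$. The normalized marginals have entropy at most $\log(1/m)$. For each integer $j\ge2$, take an optimal coupling of them for the cost $|z-z'|^j$. Under it, $\E|U_0-U_1|^{j'}\le(2r)^{j'}$ for all $1\le j'\le j$. A weak limit of a subsequence of these couplings therefore satisfies $|U_0-U_1|\le2r$ almost surely, and its midpoint lies in $A^r\cap B^r$. By displacement convexity and lower semicontinuity of the entropy, the law of this midpoint has entropy at most $\log(1/m)$. By Jensen's inequality, a law carried by a set $C$ has entropy at least $\log(1/\nu(C))$.
\end{proof}

\textbf{Upper bound.} Put $H=|\Phi^{-1}(4p)|-2\eta$, so that $t=H\eta$. Since $\lambda(y)\ge-y$,
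\begin{equation}\label{eq:expand}
\Phi(b+r)\ge e^{Hr}\Phi(b)\qquad\text{if }\Phi(b)\le4p\text{ and }0\le r\le2\eta .
\end{equation}
Fix an $\eta$-separated family $I$. Keep the notation of Step 1, and let $\bar\alpha=\sum_i\alpha_i\wedge p$. Then
\begin{equation}\label{eq:crude}
P(I)-P(N(I))\le\bar\alpha-\nu(M).
\end{equation}
We show that $M$ is large, by matching slight enlargements of the sets $I_i$ and taking midpoints.

Let $\sigma=(\log4)/H$ and $r=\eta-\sigma$. Since $t\ge3$, we have $\sigma<\eta/2$. By \eqref{eq:iso} and \eqref{eq:expand}, $\nu(I_i^\sigma)\ge4(\alpha_i\wedge p)$. Cutting with a half-space if necessary, choose compact sets $A_i\subset I_i^\sigma$ with $\nu(A_i)=4(\alpha_i\wedge p)$. They are disjoint. Let $Q$ be the measure on $\Omega$ that equals $\nu|_{A_i}$ on $\RR^d\times\{i\}$. Its mass is $4\bar\alpha$.

Let $n=\lceil t\rceil$ and $\rho=r\sqrt{2(1-1/n)}$. Consider a $2r$-separated family $B$ with $B_i\subset A_i$. The classical argument of Rankin \cite{rankin} shows that no point $z$ lies in $n$ of the sets $B_i^\rho$. Indeed, any $n$ points $b_j$ within distance $\rho$ of $z$ satisfy
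\[
\sum_{j<l}|b_j-b_l|^2\le n\sum_j|b_j-z|^2\le n^2\rho^2=\binom n2(2r)^2,
\]
so two of them are within distance $2r$. By \eqref{eq:iso} and \eqref{eq:expand}, it follows that $e^{H\rho}\sum_i\nu(B_i)\le\sum_i\nu(B_i^\rho)\le n$. Thus $D_{2r}(Q)\le ne^{-H\rho}$.

Apply Lemma~\ref{lem:dual} to $Q$ at distance $2r$. It gives a measure of mass at least $4\bar\alpha-ne^{-H\rho}$ on pairs with different labels. For a uniformly random $\Gamma\subset[K]$, each such pair has its first label in $\Gamma$ and its second label outside $\Gamma$ with probability $1/4$. Fix a $\Gamma$ for which these pairs carry at least a quarter of the mass, and keep only them. After the labels are forgotten, both marginals are at most $\nu$, because the $A_i$ are disjoint. Since $r+\sigma=\eta$, Lemma~\ref{lem:mid} gives
\[
\nu(M)\ge\nu\Big(\big(\textstyle\bigcup_{i\in\Gamma}A_i\big)^r\cap\big(\bigcup_{i\notin\Gamma}A_i\big)^r\Big)\ge\bar\alpha-\tfrac n4e^{-H\rho}.
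\]
By \eqref{eq:crude}, $D_\eta(P)\le\frac n4e^{-H\rho}$. To conclude, note that $n\le t+1$, that $(4e)^{\sqrt2}<32$, and that
\[
H\rho\ge\sqrt2\,(t-\log4)(1-1/t)\ge\sqrt2\,(t-\log4-1).
\]

\textbf{Lower bound.} Let $s=\sqrt2\eta$. An attack of size $\eta$ fails whenever the largest coordinate of $Z$ exceeds all the others by more than $s$. This event has probability
\[
K\int\varphi(y+s)\Phi(y)^{K-1}\,dy=e^{-s^2/2}\,\E\,e^{-s\max_iZ_i}\ge e^{-s^2/2-s\sqrt{2\log K}},
\]
by Jensen's inequality and the bound $\E\max_iZ_i\le\sqrt{2\log K}$. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

We show that for every $P$ as in \eqref{eq:P}, there is an exchangeable pair with marginals $P$ and
\begin{equation}\label{eq:pair2}
Y\ne Y'\ \text{ almost surely},\qquad\E|Z-Z'|\le2\ell(\bar p).
\end{equation}
The upper bound then follows from Jensen's inequality for $\omega$.

Use Kantorovich duality with the cost $|z-z'|$ for different labels and $+\infty$ for equal labels. This cost is symmetric, so we can symmetrize the optimal coupling and average the two potentials. It therefore suffices to prove that $\E\,u(Z,Y)\le\ell(\bar p)$ for each bounded continuous $u$ such that $u(z,i)+u(z',j)\le|z-z'|$ whenever $i\ne j$.

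Let $\xi_i(z)=\sup_{z'}\,[u(z',i)-|z-z'|]$. These functions are bounded and $1$-Lipschitz. They satisfy $\xi_i\ge u(\cdot,i)$, and $\xi_i+\xi_j\le0$ for $i\ne j$. In particular, the sets $\{\xi_i>0\}$ are disjoint. Put $m_i(r)=\nu(\xi_i>r)$, $v_i=m_i(0)$ and $\kappa(m)=(m\wedge(2p-m))_+$. Then
\[
\E\,u(Z,Y)\le\sum_i\E\big[\xi_i(Z)_+\,(2\cdot\mathbf 1_{Y=i}-1)\big]
\le\sum_i\int_0^\infty\kappa(m_i(r))\,dr ,
\]
where we used $\PP(\xi_i(Z)>r,\,Y=i)\le m_i(r)\wedge p$. By \eqref{eq:iso}, we have $\Phi^{-1}(m_i(r))-\Phi^{-1}(m_i(r'))\ge r'-r$ for $r<r'$, whenever both terms are finite. So the set of $r$ for which $\Phi^{-1}(m_i(r))$ lies in a given bounded interval has measure at most the length of that interval. As $\kappa(0)=\kappa(1)=0$, we obtain
\[
\E\,u(Z,Y)\le\sum_iF(v_i),\qquad\text{where }F(v)=\int_{-\infty}^{\Phi^{-1}(v)}\kappa(\Phi(y))\,dy .
\]
Note that $\int_{-\infty}^{\Phi^{-1}(q)}\Phi=q\ell(q)$, which we interpret as $0$ at $q=0$.

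Suppose that $p\le1/4$, or that $v_i\le1/2$ for all $i$. Then $q_i:=v_i\wedge2p\le\bar p$ and $F(v_i)\le q_i\ell(q_i)\le v_i\ell(\bar p)$, so we are done. Otherwise, $\bar p=1/2$ and, say, $v_1>1/2$. Let $q=1-v_1$. Since $\kappa(\Phi(y))\le\Phi(-|y|)$ and $\int_\RR\Phi(-|y|)\,dy=\ell(1/2)$, we have $F(v_1)\le\ell(1/2)-q\ell(q)$. The other terms sum to at most $\sum_{j\ne1}v_j\ell(v_j)\le q\ell(q)$. This proves \eqref{eq:pair2}.

For the converse, note that $f$ is constant on the open ball of radius $r_{\rm in}(x)$ around $x$. Hence $f(x)\ne f(x')$ implies $|x-x'|\ge r_{\rm in}(x)+r_{\rm in}(x')$. Take expectations, and use that $X'$ and $X$ have the same law. \qed

\subsection{Proof of Theorem \ref{thm:transfer}}

Since $X'\sim\mu$ and the randomness of $h$ is independent of the attack, $\PP(h(X')\ne f(X'))\le\delta$. By the union bound, $h(X)=f(X)\ne f(X')=h(X')$ with probability at least $1-\eps-2\delta$. \qed

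\subsection{Proof of Theorem \ref{thm:approx}}

Take an optimal coupling of $\mu$ and $g_*\nu$, and draw $Z$ from its conditional law given $g(Z)$. This gives $X\sim\mu$ and $Z\sim\nu$ with $\E\|X-g(Z)\|\le\delta$. With $Y=f(X)$, the law $P$ of $(Z,Y)$ satisfies \eqref{eq:P}.

Take the pair in \eqref{eq:pair} or \eqref{eq:pair2}. Draw $X$ given $(Z,Y)$ and $X'$ given $(Z',Y')$ independently, both according to the conditional law of $X$ given $(Z,Y)$. The two triples are exchangeable, both $X$ and $X'$ have law $\mu$, and almost surely $f(X)=Y$ and $f(X')=Y'$. Let $R=\|X-g(Z)\|+\|X'-g(Z')\|$. Then
\[
\|X-X'\|\le\omega(|Z-Z'|)+R,\qquad\E R\le2\delta .
\]
This proves the statement about the mean. For a fixed budget, reset $X'$ to $X$ on the event $R>\gamma$. This event has probability at most $2\delta/\gamma$. It is symmetric in the two triples, so $(X,X')$ remains exchangeable. \qed

\subsection{Proof of Remark 4}\label{sec:invol}

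Let $(X,X')$ be an exchangeable attack of size $\beta$, and let $\gamma>0$. Partition $\cX$ into countably many Borel sets $Q_j$ of diameter at most $\gamma$, each contained in one class. The numbers $\pi_{jl}=\PP(X\in Q_j,X'\in Q_l)$ are symmetric in $j$ and $l$. As $\mu$ has no atoms, we can split $Q_j$ into sets $Q_{jl}$ of measure $\pi_{jl}$. For $j<l$, let $T$ exchange $Q_{jl}$ and $Q_{lj}$, up to null sets, through a measure-preserving isomorphism and its inverse. Let $T$ be the identity elsewhere. Then $T$ is a $\mu$-preserving involution of size $\beta+2\gamma$, with the same failure probability as $(X,X')$. \qed

\section{Toy examples: tightness of Theorem \ref{thm:main}}

In both examples, $g$ is the identity on Euclidean $\RR^d$.

\begin{example}[Half-space]\label{ex:half}
Let the classes be $\{z_1<0\}$ and $\{z_1\ge0\}$. Every attack of size $\eta$ fails on $\{|z_1|>\eta\}$, which has probability $\eps_\eta(1/2)$. So the bound for $p=1/2$ cannot be improved. Reflection in the hyperplane is undetectable, but within the budget it moves only the points with $|z_1|\le\eta/2$. The bound is attained by exchanging the slabs $\{-\eta\le z_1<0\}$ and $\{0\le z_1<\eta\}$ through the increasing measure-preserving map of the first coordinate.
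\end{example}
\begin{proof}
Only the size of the last attack needs checking. It sends $b\in[-\eta,0)$ to the point $b'$ with $\Phi(b')-\Phi(b)=\Phi(\eta)-\frac12$. As in Step 3, this difference is at most $\Phi(b+\eta)-\Phi(b)$, so $b'\le b+\eta$.
\end{proof}

\begin{example}[Three slabs]\label{ex:three}
Let $b=\Phi^{-1}(2/3)=0.4307\ldots$, and take the equiprobable classes $\{z_1<-b\}$, $\{|z_1|\le b\}$ and $\{z_1>b\}$. For $\eta=2b$, every undetectable attack of size $\eta$ succeeds with probability at most $2/3$. On the other hand, $1-\eps_\eta(1/3)=1-3\Phi(-3b)>0.70$. So \eqref{eq:main} fails for $K=3$.
\end{example}
\begin{proof}
Points of the two outer classes are more than $\eta$ apart. Success therefore requires $X$ or $X'$ to lie in the middle class, and each of these events has probability $1/3$.
\end{proof}

\end{document}
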